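\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,bm,amsthm}
\theoremstyle{definition}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\pb}{\noindent\textbf{Proof. } }
\newcommand{\pe}{\hfill\rule{4pt}{8pt}\medskip}

\begin{document}

\title{Approaching the Error Floor in Distributed Optimization with Inexact Oracle: A Nearly Tight Trade-off for Randomized Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: We study how fast $m$ agents with first-order $(\delta,L)$-oracles can approach the error floor $m\delta$ when they minimize a sum of convex functions. The network is time-varying with spectral gap $1/\chi$, a solution has norm at most $R$, and the initial gradients have norm at most $LR$. We give a randomized rule which, with $T$ communication rounds and $N\gtrsim\ln m$ expected oracle calls per agent, has expected error at most $m(\delta+\e)$, where
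$\e=O\big(LR^2[\chi^2/T^2+\chi/(T\sqrt N)+1/(mN)]\big)$
up to logarithmic factors in $m$. We then show that all three terms are necessary for every randomized algorithm. This lower bound holds in high dimension, for $\chi\le m$ and $\delta^2/(LR^2)\lesssim\e\lesssim\min\{\delta,LR^2/m\}$, and for oracles whose answers may depend on time and on their own earlier calls. In this range, an algorithm with the smallest possible order of rounds gains no speedup from the number of agents. Analogous bounds are obtained for Lipschitz functions with approximate subgradients.

\section{Introduction}

Let $m\ge2$ agents be connected by a time-varying network, and let agent $i$ own a convex function $f_i$. Their common task is to solve
\begin{align}\label{prob}
\min_{x\in\R^n} f(x)=\sum_{i=1}^m f_i(x).
\end{align}
They spend two resources on it: $T$ rounds of communication and $N$ first-order oracle calls per agent.

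With exact oracles, much is known about both costs \cite{arjevani,scaman,lanleezhou,kovalev21,kovalev24,ws}. For Lipschitz functions, accuracy $\e$ is reached with $O(1/\e)$ rounds and $O(1/\e^2)$ subgradients at each agent \cite{scaman,lanleezhou,kovalev24}. The matching bound on subgradient steps concerns elapsed time, so it does not prevent the agents from sharing the calls. Indeed, the estimator of \cite{asi} lets a fully connected network keep $O(1/\e)$ rounds with about $1/\e^2$ calls \emph{in total} (Remark \ref{rem:exact}). Oracles with zero-mean noise are treated in \cite{wbss,kluger}.

First-order information often comes from an auxiliary computation, and its errors need not have zero mean. Standard models for this situation are approximate subgradients \cite{nedicnoise} and the $(\delta,L)$-oracle of Devolder, Glineur, and Nesterov \cite{dgn}. With one such oracle, the gradient method has error $\delta+O(1/N)$, and a faster rate forces the oracle errors to accumulate \cite{dgn}. In distributed optimization, this oracle has mostly served to describe consensus errors \cite{jakovetic,rogozin}. Zhu, Zhang, and Tang \cite{zhu} instead gave each agent its own inexact oracle. They proved that the distributed subgradient method \cite{nedic} satisfies $\liminf_k f(x_{\av}(k))\le f^*+m\delta$, so that the errors do not accumulate, and they left the convergence rate open.

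The lower bound in \cite{dgn} is derived by treating a nonsmooth function as an inexact smooth one. One may therefore expect inexactness to cost no more than nonsmoothness in a network as well. This leads to the following question: {\it How many rounds and oracle calls are needed to approach the floor $m\delta$, and can the agents still share the calls without communicating more?}

Let $R$ bound the norm of a solution, let $1/\chi$ be the spectral gap, and put $P=\sqrt{LR^2/\e}$. Our contributions are as follows.

\begin{itemize}
\item We propose a rule with a sampling parameter $p\in[1/m,1]$. Under Assumptions \ref{ass:oracle}--\ref{ass:graph} below and for $\e\le LR^2$, it has expected error at most $m(\delta+\e)$ with
\[
T=O\big(\chi Pp^{-1/2}\ln(2/p)\big),\qquad N=O\big(pP^2+\ln(2/p)\big).
\]
The rule does not use $\delta$, and the coefficient of $m\delta$ is exactly one.
\item We prove that every randomized algorithm with this accuracy needs
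\[
T=\Omega(\chi P),\qquad N=\Omega\big(P^2/m+\chi^2P^4/T^2\big).
\]
Here the dimension is large, $\chi\le m$, and $\delta^2/(LR^2)\lesssim\e\lesssim\min\{\delta,LR^2/m\}$. The functions are fixed in advance, while each oracle may use the time and its own earlier calls.
\item We obtain the same bounds, with $P=MR/\e$, for $M$-Lipschitz functions with $\delta$-subgradients. In the same model, the lower bound holds for every $0<\delta\le MR/8$ and all sufficiently small $\e$.
\end{itemize}

Thus the second part of the question has a negative answer. With $T=O(\chi P)$ rounds, the average agent makes $\Omega(P^2)$ calls, as many as if it were alone. To our knowledge, neither this trade-off for randomized algorithms nor the resulting gap between exact and inexact subgradients was known.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:rule} describes the model and the rule, which is analyzed in Section \ref{sec:conv}. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:ex} treats approximate subgradients, and Section \ref{sec:con} lists what remains open.

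\section{Preliminary}\label{sec:pre}

\subsection{Notation}

Norms are Euclidean for vectors and spectral for matrices, and $[a]_+=\max\{a,0\}$. A bold letter denotes a stacked vector ${\bf u}=\mathrm{col}(u_1,\dots,u_m)$ with $u_i\in\R^n$. We write $u_\av=\frac1m\sum_iu_i$, ${\bf 1}x=\mathrm{col}(x,\dots,x)$, and $\Pi{\bf u}={\bf u}-{\bf 1}u_\av$. Then $\Pi$ is the orthogonal projection onto the vectors whose blocks sum to zero, and $\|{\bf u}\|^2=m\|u_\av\|^2+\|\Pi{\bf u}\|^2$. The symbols $O$, $\Omega$, and $\lesssim$ hide absolute constants only.

\subsection{Convex function and inexact oracle}

Let $\psi\colon\R^n\to\R$ be convex. Following \cite{dgn}, a pair $(\tilde\psi,g)$ is a \emph{$(\delta,L)$-answer} for $\psi$ at $q$ if
\begin{align}\label{oracle}
0\le\psi(w)-\tilde\psi-\ip{g}{w-q}\le\frac L2\|w-q\|^2+\delta,\qquad\forall w\in\R^n.
\end{align}
We identify the answer with the affine function $\phi(w)=\tilde\psi+\ip g{w-q}$.

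An affine function $\phi\le\psi$ with $\phi(q)\ge\psi(q)-\delta$ is called a \emph{$\delta$-cut} at $q$. Its slope is a $\delta$-subgradient. A $0$-cut is called a \emph{tangent}. If $\psi$ is $M$-Lipschitz, so is every affine minorant of $\psi$. A $\delta$-cut then satisfies $\psi(w)-\phi(w)\le\delta+2M\|w-q\|$. Hence, for every $L>0$,
\begin{align}\label{cut}
\text{a $\delta$-cut of an $M$-Lipschitz function is a $(\delta+2M^2/L,\,L)$-answer.}
\end{align}

\section{Distributed Rule with Inexact Oracle}\label{sec:rule}

An algorithm works in stages $0,1,\dots,T$. During a stage, each agent may compute and may call its own oracle repeatedly and adaptively. Round $r$ lies between stages $r-1$ and $r$. In this round, all agents simultaneously send messages to their neighbors in an undirected graph $\mathcal G_r$. Private and shared random coins are allowed. The algorithm \emph{uses $N$ calls per agent} if its expected total number of calls is at most $mN$ on every instance. At the end, agent $l$ outputs $\hat x_l$, and the error is
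\[
\Err=\E\Big[\frac1m\sum_{l=1}^mf(\hat x_l)\Big]-f^*,\qquad f^*=\min f.
\]

\begin{ass}\label{ass:oracle}
Each $f_i$ is convex, and each call of agent $i$ returns a $(\delta,L)$-answer for $f_i$. The answer is a function of the query point, the current stage, and the points and stages of the earlier calls of agent $i$. The functions and the answering rules are fixed before any coin is tossed.
\end{ass}

As in the analysis of \cite{zhu}, two calls at the same point need not receive the same answer. An oracle realized by a warm-started inner solver behaves in this way.

\begin{ass}\label{ass:init}
Problem \eqref{prob} has a solution $x^*$ with $\|x^*\|\le R$. The slopes returned at the origin have norm at most $LR$.
\end{ass}

\begin{ass}\label{ass:graph}
Each $\mathcal G_r$ is connected and carries a doubly stochastic weight matrix $W(r)$ with $\|W(r)-\frac1m{\bf 1}{\bf 1}^\top\|\le1-1/\chi$, where $\chi\ge1$.
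\end{ass}

The network conditions of \cite{zhu}, with positive weights at least $w_{\min}$, imply Assumption \ref{ass:graph} with $\chi=4m^2/w_{\min}$ \cite{noot}.

We now describe the rule. Choose $p\in[1/m,1]$ and an integer $h\ge\frac\chi2\ln(8/p)$. Iteration $k$ ends with $h$ rounds of weighted averaging, whose combined effect is denoted by $\mathcal W_k$. This operator preserves averages and satisfies
\begin{align}\label{mix}
\|\Pi\mathcal W_k{\bf u}\|^2\le\frac p8\|\Pi{\bf u}\|^2 .
\end{align}
For $k\ge1$, put $\alpha_k=k+128$ and
\[
\theta_k=\frac2{\alpha_k+1},\quad p_k=\max\Big\{p,\frac{128}{\alpha_k}\Big\},\quad \eta_k=\frac{p\alpha_k}{128L},\quad J_k=1+\Big\lceil\frac{p\alpha_k}{32}\Big\rceil .
\]

Agent $i$ keeps an estimate $x_i$ of the solution, a correction $y_i$ of its gradient, and a search point $z_i$. It first calls its oracle at the origin, receives a slope $g_i^0$, and sets $x_i(0)=-g_i^0/L$ and $y_i(1)=z_i(1)=0$.

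In iteration $k\ge1$, each agent is independently \emph{active} with probability $p_k$. An active agent starts from $q_{i,1}=z_i(k)$. For $j=1,\dots,J_k$, it receives a slope $g_{i,j}$ at $q_{i,j}$ and computes
\begin{align}\label{local}
e_{i,j}=g_{i,j}-y_i(k),\qquad q_{i,j+1}=q_{i,j}-\frac1{J_k}\big[\eta_ke_{i,j}+q_{i,j}-z_i(k)\big].
\end{align}
It then forms the averages
\[
e_i(k)=\frac1{J_k}\sum_{j=1}^{J_k}e_{i,j},\qquad s_i(k)=\frac1{J_k}\sum_{j=1}^{J_k}\big[q_{i,j}-z_i(k)\big]
\]
and sets $\hat e_i(k)=e_i(k)/p_k$ and $\hat s_i(k)=s_i(k)/p_k$. An inactive agent makes no call and sets $\hat e_i(k)=\hat s_i(k)=0$. Finally, all agents perform
\begin{align}\label{rule}
\begin{split}
{\bf v}(k)&={\bf z}(k)+\hat{\bf s}(k)-\hat{\bf e}(k)/L,\\
\tilde{\bf x}(k)&=(1-\theta_k){\bf x}(k-1)+\theta_k{\bf v}(k),\qquad {\bf x}(k)=\mathcal W_k\tilde{\bf x}(k),\\
{\bf y}(k+1)&={\bf y}(k)+2L[{\bf x}(k)-\tilde{\bf x}(k)],\\
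{\bf z}(k+1)&=\mathcal W_k[{\bf z}(k)-\eta_k\hat{\bf e}(k)/12].
\end{split}
\end{align}
After $K$ iterations, agent $i$ outputs $x_i(K)$. Each message consists of two vectors. The rule uses neither $\delta$, nor $R$, nor function values. Note that $\sum_iy_i(k)=0$ for all $k$.

Local steps inside a primal-dual scheme appear in \cite{lanleezhou,scaman}, and random activation of dual blocks appears in \cite{zhangxiao,grudzien}. Our task is to make such a scheme work with answers that need not be consistent with one another, and to lose nothing in the term $m\delta$.

\section{Convergence Analysis}\label{sec:conv}

Assumptions \ref{ass:oracle}--\ref{ass:graph} hold throughout this section. Let $\E_k$ denote expectation given the coins of iterations $1,\dots,k-1$. For an inactive agent, we define $q_{i,j}$, $e_{i,j}$, $e_i(k)$, and $s_i(k)$ as the values that it \emph{would have obtained} had it been active. By Assumption \ref{ass:oracle}, these values come from valid answers and are determined by the earlier coins. Consequently,
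\[
\bm\zeta(k)={\bf v}(k)-\big[{\bf z}(k)+{\bf s}(k)-{\bf e}(k)/L\big]
\]
satisfies $\E_k\bm\zeta(k)=0$. With ${\bf q}_j$ and ${\bf e}_j$ the stacked local variables of iteration $k$, define
\[
\Gamma_k=\frac1{J_k}\sum_{j=1}^{J_k}\Big[\ip{{\bf e}_j}{{\bf q}_j-{\bf 1}x^*}-\frac{\|{\bf e}_j\|^2}{2L}\Big].
\]
We regard the initial call as iteration $0$, with $J_0=1$, ${\bf q}_1=0$, ${\bf e}_1={\bf g}^0$, ${\bf y}(0)=\bm\zeta(0)=0$, and ${\bf v}(0)={\bf x}(0)$. Put $\alpha_0=8256$ and $A_k=\sum_{r=0}^k\alpha_r=(k+128)(k+129)/2$. For $k\ge1$, we have $\theta_k=\alpha_k/A_k$ and $\alpha_k^2/A_k\le2$.

The first lemma is the only place where \eqref{oracle} is used. It compares each answer with the output and with $x^*$, but never with another answer. This is why the errors do not accumulate.

\begin{lemma}\label{lem:one}
For any $k\ge0$, $x\in\R^n$, and subgradients $u_i\in\partial f_i(x)$,
\[
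f(x)-f^*-m\delta\le\Gamma_k+\ip{{\bf u}-{\bf y}(k)}{{\bf 1}x-{\bf v}(k)+\bm\zeta(k)}-\frac{\|{\bf u}-{\bf y}(k)\|^2}{2L}.
\]
\end{lemma}
\pb
Let $(\tilde f,g)$ be an answer for $f_i$ at $q$. Combine $f_i(x)\le f_i(w)+\ip{u_i}{x-w}$ with the upper bound in \eqref{oracle} at $w=q+(u_i-g)/L$, and use $\tilde f\le f_i(x^*)+\ip g{q-x^*}$. This gives
\[
f_i(x)-f_i(x^*)-\delta\le\ip g{q-x^*}+\ip{u_i}{x-q}-\frac{\|u_i-g\|^2}{2L}.
\]
For $g=y+e$, the right-hand side equals
\[
\ip e{q-x^*}-\frac{\|e\|^2}{2L}+\ip y{x-x^*}+\ip{u_i-y}{x-q+e/L}-\frac{\|u_i-y\|^2}{2L}.
\]
Take $y=y_i(k)$, average over the $J_k$ calls, and sum over $i$. The third term vanishes since $\sum_iy_i(k)=0$. The average of ${\bf q}_j-{\bf e}_j/L$ is ${\bf v}(k)-\bm\zeta(k)$.
\pe

The vector ${\bf u}$ will depend on the output, and thus on all coins. We therefore need bounds that are uniform in ${\bf u}$. Each of the next two lemmas uses half of the negative quadratic term.

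\begin{lemma}\label{lem:track}
For any stacked vectors ${\bf u}^1,\dots,{\bf u}^m$,
\begin{align*}
&\frac1m\sum_{l=1}^m\sum_{k=0}^K\alpha_k\Big[\ip{{\bf u}^l-{\bf y}(k)}{{\bf 1}x_l(K)-{\bf v}(k)}-\frac{\|{\bf u}^l-{\bf y}(k)\|^2}{4L}\Big]\\
&\qquad\le2A_0mLR^2+7L\sum_{k=1}^K\|\Pi{\bf v}(k)\|^2 .
\end{align*}
\end{lemma}
\pb
Write $\bm\xi_k=\Pi{\bf x}(k)$ and $\tilde{\bm\xi}_k=\Pi\tilde{\bf x}(k)$, and define
\[
\Phi_k({\bf u})=-\sum_{r=0}^k\alpha_r\Big[\ip{{\bf u}-{\bf y}(r)}{\Pi{\bf v}(r)}+\frac{\|{\bf u}-{\bf y}(r)\|^2}{4L}\Big],\qquad\Phi_k^*=\max\Phi_k.
\]
By \eqref{rule}, $A_Kx_\av(K)=\sum_{k=0}^K\alpha_kv_\av(k)$. The inner sum in the statement is therefore
\[
\Phi_K(\Pi{\bf u}^l)+mA_K\Big[\ip{u^l_\av}{x_l(K)-x_\av(K)}-\frac{\|u^l_\av\|^2}{4L}\Big],
\]
which is at most $\Phi_K^*+mA_KL\|x_l(K)-x_\av(K)\|^2$. Its average over $l$ is at most $S_K$, where $S_k=\Phi_k^*+A_kL\|\bm\xi_k\|^2$.

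We claim that $\Phi_k$ is maximized at ${\bf y}(k+1)-2L\bm\xi_k$. This holds for $k=0$, with $\Phi_0^*=A_0L\|\bm\xi_0\|^2$. Suppose it holds for $k-1$, and let ${\bf d}={\bf u}-{\bf y}(k)$. Since $A_k\tilde{\bm\xi}_k=A_{k-1}\bm\xi_{k-1}+\alpha_k\Pi{\bf v}(k)$,
\begin{align*}
\Phi_k({\bf u})&=\Phi_{k-1}^*-\frac{A_{k-1}}{4L}\|{\bf d}+2L\bm\xi_{k-1}\|^2-\alpha_k\ip{\bf d}{\Pi{\bf v}(k)}-\frac{\alpha_k}{4L}\|{\bf d}\|^2\\
&=\Phi_{k-1}^*-A_{k-1}L\|\bm\xi_{k-1}\|^2+A_kL\|\tilde{\bm\xi}_k\|^2-\frac{A_k}{4L}\|{\bf d}+2L\tilde{\bm\xi}_k\|^2 .
\end{align*}
The maximizer is ${\bf y}(k)-2L\tilde{\bm\xi}_k={\bf y}(k+1)-2L\bm\xi_k$, as claimed. The same identity and \eqref{mix} give
\[
S_k-S_{k-1}\le\tfrac54A_kL\|\tilde{\bm\xi}_k\|^2-2A_{k-1}L\|\bm\xi_{k-1}\|^2 .
\]
By Young's inequality, $\|\tilde{\bm\xi}_k\|^2\le\frac85(1-\theta_k)^2\|\bm\xi_{k-1}\|^2+\frac83\theta_k^2\|\Pi{\bf v}(k)\|^2$. As $A_k(1-\theta_k)^2\le A_{k-1}$ and $A_k\theta_k^2\le2$, we obtain $S_k-S_{k-1}\le7L\|\Pi{\bf v}(k)\|^2$. Finally, $S_0\le2A_0mLR^2$ by Assumption \ref{ass:init}.
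\pe

The next lemma is a version of the auxiliary sequence argument in \cite{njls}.

\begin{lemma}\label{lem:noise}
Let $\Psi_k({\bf u})=\sum_{r=0}^k\alpha_r\big[\ip{{\bf u}-{\bf y}(r)}{\bm\zeta(r)}-\|{\bf u}-{\bf y}(r)\|^2/(4L)\big]$ and $\Psi_k^*=\max\Psi_k$. Then $\E\Psi_K^*\le2L\sum_{k=1}^K\E\|\bm\zeta(k)\|^2$.
\end{lemma}
\pb
The concave quadratic $\Psi_{k-1}({\bf u})-\alpha_k\|{\bf u}-{\bf y}(k)\|^2/(4L)$ is determined before iteration $k$. If ${\bf u}_k$ is its maximizer, this quadratic is at most $\Psi_{k-1}^*-A_k\|{\bf u}-{\bf u}_k\|^2/(4L)$. Adding the linear term and maximizing gives
\[
\Psi_k^*\le\Psi_{k-1}^*+\alpha_k\ip{{\bf u}_k-{\bf y}(k)}{\bm\zeta(k)}+\frac{L\alpha_k^2}{A_k}\|\bm\zeta(k)\|^2 .
\]
The middle term has zero mean, and $\Psi_0^*=0$.
\pe

It remains to show that the local steps compensate for these error terms.

\begin{lemma}\label{lem:step}
Let $\lambda=128L/p$ and $V_k=6\|{\bf z}(k)-{\bf 1}x^*\|^2$. For $k\ge1$,
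\[
\E_k\big[\alpha_k\Gamma_k+7L\|\Pi{\bf v}(k)\|^2+2L\|\bm\zeta(k)\|^2\big]\le\lambda\,(V_k-\E_kV_{k+1}).
\]
\end{lemma}
\pb
We drop the index $k$ where possible and put $\sigma=\frac1J\sum_j\|{\bf e}_j\|^2$. Let ${\bf d}_j=\eta{\bf e}_j+{\bf q}_j-{\bf z}$. By \eqref{local}, ${\bf q}_j-{\bf z}=-\frac1J\sum_{l<j}{\bf d}_l$, so
\[
\frac1J\sum_j\ip{{\bf d}_j}{{\bf q}_j-{\bf z}}=-\frac12\|\eta{\bf e}+{\bf s}\|^2+\frac1{2J^2}\sum_j\|{\bf d}_j\|^2 .
\]
We use $\|{\bf d}_j\|^2\le2\eta^2\|{\bf e}_j\|^2+2\|{\bf q}_j-{\bf z}\|^2$, $J\ge2$, and Jensen's inequality. With ${\bf w}=\eta{\bf e}$, this yields
\begin{align}\label{loc}
\begin{split}
\frac\eta J\sum_j\ip{{\bf e}_j}{{\bf q}_j-{\bf z}}&\le-\frac12\|{\bf s}\|^2-\frac12\|{\bf w}+{\bf s}\|^2+\frac{\eta^2\sigma}J\\
&\le-\frac14\|{\bf s}\|^2-\frac16\|{\bf w}\|^2+\frac{\eta^2\sigma}J .
\end{split}
\end{align}
Both $\E_k\|{\bf v}-{\bf z}\|^2$ and $\E_k\|\bm\zeta\|^2$ are at most $\|{\bf s}-{\bf e}/L\|^2/p_k$. Hence
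\begin{align}\label{var}
\E_k\big[7L\|\Pi{\bf v}\|^2+2L\|\bm\zeta\|^2\big]\le14L\|\Pi{\bf z}\|^2+\frac{32L}p\|{\bf s}\|^2+\frac{32\sigma}{Lp_k}.
\end{align}
The parameters satisfy $\alpha_k=\lambda\eta$, $\eta/J\le1/(4L)$, $32/p_k\le\alpha_k/4$, and $14L\le\lambda/8$. Multiply \eqref{loc} by $\lambda$ and add \eqref{var}. The terms in $\|{\bf s}\|^2$ cancel, and those in $\sigma$ are absorbed by the term $-\alpha_k\sigma/(2L)$ of $\alpha_k\Gamma_k$. The left-hand side of the lemma is thus at most
\begin{align}\label{rest}
\lambda\Big[\ip{\bf w}{{\bf z}-{\bf 1}x^*}-\frac16\|{\bf w}\|^2+\frac18\|\Pi{\bf z}\|^2\Big].
\end{align}

Let $\hat{\bf w}=\eta\hat{\bf e}$. The activations are independent and $mp_k\ge1$, so $m\E_k\|\hat w_\av\|^2\le m\|w_\av\|^2+\|{\bf w}\|^2/(mp_k)\le2\|{\bf w}\|^2$. Also, $\E_k\|\hat{\bf w}\|^2\le\|{\bf w}\|^2/p$. The update of ${\bf z}$ and \eqref{mix} now give
\begin{align*}
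6m\,\E_k\|z_\av(k+1)-x^*\|^2&\le6m\|z_\av-x^*\|^2-m\ip{w_\av}{z_\av-x^*}+\tfrac1{12}\|{\bf w}\|^2,\\
6\,\E_k\|\Pi{\bf z}(k+1)\|^2&\le\tfrac32\|\Pi{\bf z}\|^2+\tfrac1{96}\|{\bf w}\|^2 .
\end{align*}
Moreover, $\ip{\bf w}{{\bf z}-{\bf 1}x^*}\le m\ip{w_\av}{z_\av-x^*}+\frac1{16}\|{\bf w}\|^2+4\|\Pi{\bf z}\|^2$. Since $\frac1{12}+\frac1{96}+\frac1{16}\le\frac16$ and $\frac32+4+\frac18\le6$, the bracket in \eqref{rest} is at most $V_k-\E_kV_{k+1}$.
\pe

We can now state the first main theorem.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{ass:oracle}--\ref{ass:graph}, $K$ iterations of rule \eqref{local}--\eqref{rule} take $hK$ rounds and give
\begin{align}\label{main}
\Err\le m\delta+\frac{43000\,mLR^2}{pK^2}.
\end{align}
Each agent makes at most $1+640\ln(1/p)+p^2(K+129)^2/32$ calls in expectation. In particular:
\begin{itemize}
\item[a)] Let $0<\e\le LR^2$ and $P=\sqrt{LR^2/\e}$. For every $p\in[1/m,1]$, the bound $\Err\le m(\delta+\e)$ is achieved with
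\begin{align}\label{upper}
T=O\big(\chi Pp^{-1/2}\ln(2/p)\big),\qquad N=O\big(pP^2+\ln(2/p)\big).
\end{align}
\item[b)] Let $h=\lceil\frac\chi2\ln(8m)\rceil$. Within any budgets $T\ge h$ and $N\ge2000\ln(2m)$, one can achieve
\[
\Err\le m\delta+O\Big(mLR^2\Big[\frac{h^2}{T^2}+\frac h{T\sqrt N}+\frac1{mN}\Big]\Big).
\]
\end{itemize}
\end{theorem}
\pb
Apply Lemma \ref{lem:one} at $x=x_l(K)$, multiply by $\alpha_k$, sum over $k=0,\dots,K$, and average over $l$. Lemmas \ref{lem:track}--\ref{lem:step} give
\[
A_K(\Err-m\delta)\le A_0\Gamma_0+2A_0mLR^2+\lambda V_1\le(20640+768/p)\,mLR^2,
\]
where we used $\Gamma_0\le mLR^2/2$ and $V_1\le6mR^2$. Since $A_K\ge K^2/2$, this proves \eqref{main}.

An agent makes $p_kJ_k$ calls in iteration $k$ in expectation. If $\alpha_k\le128/p$, then $p_kJ_k\le640/\alpha_k$, and these terms sum to at most $640\ln(1/p)$. Otherwise $p_kJ_k\le p^2\alpha_k/16$, and these terms sum to at most $p^2A_K/16$.

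For a), take $K=\lceil208P/\sqrt p\,\rceil$ and the smallest admissible $h$. For b), take $K=\min\{\lfloor T/h\rfloor,\lfloor m\sqrt N\rfloor\}$ and $p=\min\{1,\sqrt N/K\}$. Then $p\ge1/m$ and $pK\le\sqrt N$, so the number of calls is at most $1042+640\ln m+N/16\le N$. It remains to note that $1/(pK^2)\le1/K^2+1/(K\sqrt N)$.
\pe

\begin{remark}
For $m\ge N$ and enough rounds, part b) gives the accelerated rate $1/N^2$ without error accumulation. This does not conflict with \cite{dgn}, because the network as a whole makes $mN$ calls. Note also that $N$ measures work and not elapsed time, since different agents are active in different iterations.
\end{remark}

\section{Lower Bound}\label{sec:lower}

We now consider arbitrary randomized algorithms, described by measurable maps. Messages and memory are unlimited, and the agents know all parameters and all graphs. The notation of this section is independent of that of the rule.

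The hard instance hides one private direction at each of at least $m/2$ agents, and a constant fraction of these directions must be found. The oracles delay their disclosure in two ways. First, they answer a short burst of calls with directions that are the same for all agents. Second, they answer a long burst by giving away a small piece of a private linear term, mixed with another common direction. Each device costs the algorithm a factor of order $\chi P^2/T$, and the two factors multiply.

Revealing random orthonormal vectors one at a time is a standard technique \cite{nemirovski,ws}. Our network is a variant of the moving star in \cite{kovalev21}.

\subsection{The network}

Let $1\le\chi\le m$. If $\chi<8$, take the complete graph with $W(r)=\frac1m{\bf 1}{\bf 1}^\top$, call every agent a \emph{worker}, and put $h_0=1$.

If $\chi\ge8$, put $h_0=\lfloor\chi/4\rfloor$ and choose $h_0$ disjoint \emph{hubs} of $\lceil m/\chi\rceil$ agents each. They contain at most $m/2$ agents, and the others are the workers. In round $r$, the members of hub $r\bmod h_0$ are linked to all agents, and there are no other links. The Laplacian $\mathcal L_r$ of this graph has nonzero eigenvalues $\lceil m/\chi\rceil$ and $m$. Thus $W(r)=I-\mathcal L_r/m$ satisfies Assumption \ref{ass:graph}.

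Divide the stages into $H=\lceil(T+1)/h_0\rceil$ \emph{windows} of at most $h_0$ consecutive stages. Since $h_0\ge\chi/8$, we have $H\le1+8T/\chi$. The rounds inside a window use distinct hubs. Each hub therefore sends its messages before it has received any information produced by a worker in that window. Workers hear only from hubs, which gives the following property.

\begin{itemize}
\item[(I)] Suppose each answer to a hub member is a fixed function of its query point. Then each call of a worker is determined by the coins, the answers given in earlier windows, and its own earlier answers.
\end{itemize}

\subsection{The functions and their oracles}

Fix $0<\kappa\le\gamma\le R/2$ such that $D=R^2/(8\kappa^2)\ge m$. Put
\[
\ell=\lfloor D/H\rfloor,\qquad\ell'=\lfloor D/m\rfloor\ge1,\qquad\tau=\frac{\kappa}{100(2+\sqrt\ell)}.
\]
Draw a uniformly random orthonormal family $\mathcal V$ in $\R^n$, consisting of the vectors
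\[
\nu,\qquad c_t,\qquad a_{i,j},\ b_{t,j}\ \ (1\le j\le\ell),\qquad d_{i,j}\ \ (1\le j\le\ell'),
\]
where $i$ ranges over workers and $t$ over windows. Empty sums are zero, including those with a factor $\ell^{-1/2}$ when $\ell=0$.

Let $\mathcal U_i$ contain all vectors $b_{t,j}$ and $c_t$, together with the vectors $a_{i,j}$ and $d_{i,j}$ of worker $i$. Put $s_{i,r}=\ell^{-1/2}\sum_{j\le r}a_{i,j}$. Let $\mathcal S_i$ be the set of all vectors of the forms
\[
s_{i,r}+b_{t,j},\qquad s_{i,r}+\frac{a_{i,r+1}+c_t}{2\sqrt\ell},\qquad s_{i,\ell}+d_{i,j},
\]
where $0\le r<\ell$. Arrange the workers in a cycle, and let $i^+\ne i$ be the successor of $i$. For worker $i$, define
\begin{align*}
\Theta_i(x)&=\gamma+\ip{\nu+s_{i,\ell}}x+[\kappa+\ip{d_{i,\ell'}}x]_+,\\
E_i(x)&=2\Big(\sum_{u\in\mathcal U_i}[\ip ux]_+^2\Big)^{1/2},\\
F_i(x)&=\max\Big\{\Theta_i(x),\ E_i(x),\ \kappa+\max_{s\in\mathcal S_i}\ip sx\Big\},\\
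C_i(x)&=\ell^{-1/2}\sum_{j\le\ell}\big[\,|\ip{a_{i^+,j}}x|-\tau\big]_+ .
\end{align*}
For a hub member, let $F_i(x)=[\gamma+\ip\nu x]_+$ and $C_i=0$. In both cases,
\[
f_i(x)=\max\{F_i(x)+C_i(x),\ 4(\|x\|-R)\}.
\]

The function $F_i$ is $2$-Lipschitz, $C_i$ is $1$-Lipschitz, and $f_i$ is convex, nonnegative, and $4$-Lipschitz. All the $f_i$ vanish at
\[
x^*=-\gamma\nu-\kappa\Big(\sum_{t,j}b_{t,j}+2\sqrt\ell\sum_tc_t+\sum_{i,j}d_{i,j}\Big),
\]
and $\|x^*\|^2\le\gamma^2+6\kappa^2D\le R^2$. Hence $f^*=0$. The vector $s_{i,\ell}$ and the members of $\mathcal S_i$ are nonnegative combinations of $\mathcal U_i$ with norm at most $2$. By the Cauchy--Schwarz inequality,
\begin{align}\label{env}
\ip sx\le E_i(x)\qquad\text{for all }s\in\mathcal S_i\cup\{s_{i,\ell}\}.
\end{align}

Consider the $j$th call of worker $i$ in window $t$, made at $x$. Let $r$ be the number of earlier windows in which this worker made more than $\ell$ calls, capped at $\ell$. The \emph{scheduled slope} $s\in\mathcal S_i$ is chosen as follows.
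\begin{itemize}
\item[a)] If $r<\ell$ and $j\le\ell$, then $s=s_{i,r}+b_{t,j}$.
\item[b)] If $r<\ell$ and $j>\ell$, then $s=s_{i,r}+(a_{i,r+1}+c_t)/(2\sqrt\ell)$.
\item[c)] If $r=\ell$, then $s=s_{i,\ell}+d_{i,\min\{j',\ell'\}}$. Here $j'$ counts the calls of type c) made by this worker so far, including the present one.
\end{itemize}
A worker is \emph{exhausted} once it has made $\ell'$ calls of type c). This takes at least $\ell(\ell+1)+\ell'$ calls, spread over at least $\ell+1$ windows.

At the end of window $t$, the vectors $b_{t,j}$ and $c_t$ are declared \emph{public}. So are all vectors $a_{i,j}$ and $d_{i,j}$ that have occurred in a scheduled slope. The \emph{list} of the call above consists of the public vectors and, in addition,
\begin{itemize}
\item $b_{t,1},\dots,b_{t,j-1}$ in case a);
\item $b_{t,1},\dots,b_{t,\ell}$ and $(a_{i,r+1}+c_t)/\sqrt2$ in case b);
\item $d_{i,1},\dots,d_{i,\min\{j'-1,\ell'\}}$ in case c).
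\end{itemize}
The list of a call by a hub member is $\mathcal V\setminus\{\nu\}$. The list of an output consists of the vectors that are public at the end. Every list is orthonormal.

Let $\mathcal K$ be the span of those listed vectors that lie in the span of $\mathcal U_i$. It depends only on $t$ and on the calls of worker $i$. Let $\tilde x$ be the projection of $x$ onto $\mathcal K$, and let $w=\sum_{u\in\mathcal U_i}[\ip u{\tilde x}]_+u$. We have $w\in\mathcal K$, because in case b) the vectors $a_{i,r+1}$ and $c_t$ receive equal coefficients. The affine functions
\[
\phi_1=\kappa+\ip s\cdot,\qquad\phi_2=2\ip w\cdot/\|w\|\quad(\phi_2=0\text{ if }w=0)
\]
are minorants of $F_i$, and $\phi_2(\tilde x)=E_i(\tilde x)$. For a hub member, put $\phi_1=\phi_2=0$.

Let $\phi_C$ be the tangent of $C_i$ at $x$ in which the vanishing terms contribute zero. Let $\phi_R$ be the tangent of $4(\|\cdot\|-R)$ at $x$, with slope zero if $x=0$. The \emph{candidate} is the first of $\phi_1+\phi_C$, $\phi_2+\phi_C$, $\phi_R$ that has the largest value at $x$. The oracle returns the candidate if it is a $(\gamma+4\tau)$-cut of $f_i$ at $x$. Otherwise, it returns the tangent of $f_i$ with the shortest slope.

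Thus every answer is a $(\gamma+4\tau)$-cut. Once $\mathcal V$ is drawn, an answer depends only on the stage and on the calls of the same agent.

\subsection{Analysis}

A query or output $x$ is called \emph{blind} if $\|x\|>5R$, or if its projection onto the orthogonal complement of its list within $\operatorname{span}\mathcal V$ has norm at most $\tau$.

We compare the actual run with an \emph{ideal run}. In the ideal run, the terms of $\phi_C$ that involve nonpublic vectors are omitted, and the resulting candidate is always returned. An ideal answer to a worker uses only its list and its scheduled slope. An ideal answer to a hub member depends only on the query point.

\begin{lemma}\label{lem:blind}
At a blind query, the actual and ideal answers coincide.
\end{lemma}
\pb
If $\|x\|>5R$, then $F_i(x)+C_i(x)\le R+3\|x\|<4(\|x\|-R)$, and both answers are $\phi_R$.

Let $\|x\|\le5R$. A nonpublic vector $a_{i^+,j}$ is orthogonal to the list of worker $i$, so its term in $C_i$ vanishes at $x$. The two candidates therefore coincide. Since $\phi_C$ and $\phi_R$ are tangents, it suffices to prove
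\begin{align}\label{tight}
F_i(x)\le\max\{\phi_1(x),\phi_2(x)\}+\gamma+4\tau .
\end{align}
For a hub member, this follows from $|\ip\nu x|\le\tau$.

For a worker, $F_i$, $\phi_1$, and $\phi_2$ are $2$-Lipschitz functions of the projection onto $\operatorname{span}(\mathcal U_i\cup\{\nu\})$. By blindness, the projections of $x$ and $\tilde x$ onto this space differ by at most $\tau$. So \eqref{tight} follows once we show
\[
F_i(\tilde x)\le\gamma+\max\{\phi_1(\tilde x),E_i(\tilde x)\}.
\]
The last two entries in the definition of $F_i$ obey this bound by \eqref{env} and $\kappa\le\gamma$. It remains to check $\Theta_i$, for which we note that $\ip\nu{\tilde x}=0$.

In case a), $\tilde x$ is orthogonal to $b_{t,j}$, to $d_{i,\ell'}$, and to $a_{i,r+1},\dots,a_{i,\ell}$. In case b), it is orthogonal to $d_{i,\ell'}$, to $a_{i,r+1}-c_t$, and to $a_{i,r+2},\dots,a_{i,\ell}$. In case c) with $j'\le\ell'$, it is orthogonal to $d_{i,j'}$ and $d_{i,\ell'}$. In each of these cases, $\Theta_i(\tilde x)=\gamma+\phi_1(\tilde x)$. In case c) with $j'>\ell'$, we have $\Theta_i(\tilde x)=\gamma+\max\{\phi_1(\tilde x),\ip{s_{i,\ell}}{\tilde x}\}$, and \eqref{env} applies.
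\pe

\begin{lemma}\label{lem:hard}
There is an $n_0$, depending only on $m,\chi,R,\gamma,\kappa,T,N$, with the following property. Let $n\ge n_0$, and let an algorithm use $T$ rounds and $N$ calls per agent. If $\Err\le m(\gamma+\kappa/8)$ for every choice of $\mathcal V$, then
\[
T\ge\frac{\chi\sqrt D}{16},\qquad N\ge\frac1{16}\Big(\frac Dm+\frac{\chi^2D^2}{256\,T^2}\Big).
\]
\end{lemma}
\pb
Probabilities refer to $\mathcal V$ and to the coins. Fix a large integer $\bar N$. In the ideal run, let an agent fall silent and output zero if it attempts more than $\bar N$ calls. This run then contains at most $m(\bar N+1)$ queries and outputs. We first show that they are all blind with high probability.

Fix the coins, a worker, a call number, a window, and a possible list, specified by the indices of its vectors. Consider the event that this call occurs in that window and has that list. Both this event and the query point on it are determined by the listed vectors. To see this, simulate the earlier windows, and then simulate the worker using (I). Abort if a vector outside the span of the list is needed. On the event in question, no such vector is needed, because all earlier answers used in the simulation involve only listed vectors.

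The same argument applies to an output, by simulating all windows. It also applies to a query of a hub member, since the ideal run never uses $\nu$.

Let $n_1=|\mathcal V|$. The list can be completed to an orthonormal basis of $\operatorname{span}\mathcal V$ by a fixed orthogonal change of the family $\mathcal V$. Given the listed vectors, each added vector is uniform on the unit sphere of a space of dimension at least $n-n_1$. A point of norm at most $5R$ that is determined by the list thus has expected squared projection at most $25R^2n_1/(n-n_1)$ onto the added vectors. Apply Markov's inequality and sum over the disjoint events above. Each query or output fails to be blind with probability at most $25R^2n_1/((n-n_1)\tau^2)$.

Let $\mathcal B$ be the event that some point of the ideal run is not blind, or that the actual run makes more than $\bar N$ calls in total. Then
\[
\Pr(\mathcal B)\le\frac{25R^2n_1m(\bar N+1)}{(n-n_1)\tau^2}+\frac{mN}{\bar N}.
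\]
Choose $\bar N$ and then $n_0$ so that $(\gamma+\kappa)\Pr(\mathcal B)\le\kappa/10$. Outside $\mathcal B$, the two runs coincide by Lemma \ref{lem:blind} and induction.

Let $X$ be the number of exhausted workers in the actual run. We claim that, outside $\mathcal B$, each output satisfies
\begin{align}\label{gap}
f(\hat x_l)\ge m\gamma+\kappa(m/2-X)-m\tau(2+\sqrt\ell).
\end{align}
If $\|\hat x_l\|>5R$, this holds because $f_i(\hat x_l)\ge16R$ for all $i$. Otherwise, $|\ip\nu{\hat x_l}|\le\tau$, and $|\ip{d_{i,\ell'}}{\hat x_l}|\le\tau$ for every worker that is not exhausted. There are at least $m/2-X$ such workers. In addition, $C_i(x)+\ip{s_{i^+,\ell}}x\ge-\tau\sqrt\ell$ for every $x$. Summing $f_i\ge\Theta_i+C_i$ over workers and $f_i\ge F_i$ over hub members proves \eqref{gap}.

Since $f\ge0$ everywhere, taking expectations gives
\[
m(\gamma+\kappa/8)\ge m\gamma+\kappa(m/2-\E X)-m\kappa/100-m\kappa/10 .
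\]
Therefore $\E X\ge m/4$. In particular, some worker is exhausted with positive probability, which requires $H\ge\ell+1>D/H$. Thus $H>\sqrt D>1$ and $H\le2(H-1)\le16T/\chi$. This proves the bound on $T$.

Counting the calls of exhausted workers gives $N\ge\frac14[\ell(\ell+1)+\ell']$. If $\ell\ge1$, then $\ell(\ell+1)\ge D^2/(2H^2)$ and $\ell'\ge D/(2m)$. If $\ell=0$, then $D/H<1$ and $\ell'\ge\frac12+D/(4m)$. In both cases, $N\ge\frac1{16}(D^2/H^2+D/m)$, and $H\le16T/\chi$ finishes the proof.
\pe

Rescaling gives the second main theorem.

\begin{theorem}\label{thm:lower}
Let $m\ge2$, $1\le\chi\le m$, $\delta>0$, and
\begin{align}\label{range}
\frac{128\,\delta^2}{LR^2}\le\e\le\min\Big\{\frac\delta{26},\ \frac{LR^2}{384^2\,m}\Big\}.
\end{align}
Let $n$ be sufficiently large in terms of these parameters, $T$, and $N$. Suppose a randomized algorithm uses $T$ rounds and $N$ calls per agent and has $\Err\le m(\delta+\e)$ on every instance satisfying Assumptions \ref{ass:oracle}--\ref{ass:graph}. Then, with $P=\sqrt{LR^2/\e}$,
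\begin{align}\label{lower}
T=\Omega(\chi P),\qquad N=\Omega\Big(\frac{P^2}m+\frac{\chi^2P^4}{T^2}\Big).
\end{align}
Equivalently, $\e=\Omega\big(LR^2[\chi^2/T^2+\chi/(T\sqrt N)+1/(mN)]\big)$.
\end{theorem}
\pb
Let $G=\sqrt{L\e/32}$, $\gamma=(\delta-2\e)/G$, and $\kappa=24\e/G$. By \eqref{range}, we have $\kappa\le\gamma\le R/2$ and $D=P^2/384^2\ge m$. Multiply the functions and answers constructed above by $G$. The functions become $4G$-Lipschitz. Since $4G\tau\le\e$, the answers become $(\delta-\e)$-cuts. By \eqref{cut}, they are $(\delta,L)$-answers. Their slopes have norm at most $4G\le LR$, so all three assumptions hold. Finally, $\delta+\e=G(\gamma+\kappa/8)$, and Lemma \ref{lem:hard} applies.
\pe

\begin{remark}
In the range \eqref{range}, the curve \eqref{upper} follows the boundary of \eqref{lower}, up to the factor $\ln(2/p)$ in $T$ and the additive term $\ln(2/p)$ in $N$. Dividing the number of calls by $B\le m$ multiplies the number of rounds by about $\sqrt B$. On the complete graph, one can take $h=1$, and the logarithm in $T$ disappears.

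The lower bound allows the algorithm to know $\delta$. Moreover, $\delta=26\e$ satisfies \eqref{range} whenever $\e\le LR^2/(384^2m)$. For all such $\e$, the bound \eqref{lower} therefore applies to any method that guarantees $m(\delta+\e)$ for every $\delta$, that is, to any method without error accumulation.
\end{remark}

\section{Example: Approximate Subgradients}\label{sec:ex}

We apply the results to the classical model of approximate subgradients. Let each $f_i$ be convex and $M$-Lipschitz, let $\|x^*\|\le R$, and let Assumption \ref{ass:graph} hold. Each call returns a $\delta$-cut, which may depend on the stage and on earlier calls as in Assumption \ref{ass:oracle}. For this class, no lower restriction on $\e$ is needed.

\begin{theorem}\label{thm:lip}
Let $0<\e\le MR$ and $P=MR/\e$. For every $p\in[1/m,1]$, the accuracy $\Err\le m(\delta+\e)$ is achieved on this class with the costs \eqref{upper}. Conversely, suppose that $m\ge2$, $1\le\chi\le m$, and
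\[
0<\delta\le\frac{MR}8,\qquad\e\le\min\Big\{\frac\delta{26},\ \frac{MR}{272\sqrt m}\Big\}.
\]
Then, in sufficiently high dimension, every randomized algorithm with this accuracy on the class satisfies \eqref{lower}.
\end{theorem}
\pb
By \eqref{cut}, each cut is a $(\delta+\e/2,L)$-answer with $L=4M^2/\e$. Also $M\le LR$. Theorem \ref{thm:upper}\,a), applied with $\e/2$, gives the upper bound. For the lower bound, repeat the scaling in the proof of Theorem \ref{thm:lower} with $G=M/4$. The functions are $M$-Lipschitz, the answers are $\delta$-cuts, $\kappa\le\gamma\le R/2$, and $D=P^2/73728\ge m$.
\pe

\begin{remark}\label{rem:exact}
For comparison, known tools remove the trade-off when $\delta=0$. Consider the complete graph, and replace each $f_i$ by its Moreau envelope with smoothness $M^2/\e$, which is within $\e/2$ of $f_i$. Asi et al.\ \cite{asi} estimate the gradient of such an envelope with bias at most $\beta$ and mean square error $O(M^2)$, using $O(\ln^2(2M/\beta))$ exact subgradients in expectation.

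Take $\beta=\e/R$. In each round, average $\lceil P\rceil$ independent estimates from uniformly sampled agents, and take one step of the accelerated stochastic method \cite{lan} on the ball of radius $R$. In its usual analysis, the bias adds $O(\beta R)$ to the error. After $T=O(P)$ rounds, the error is $O(m\e)$, and the total number of calls is $O(P^2\ln^2(2P))$.

In the range of Theorem \ref{thm:lip}, the same order of rounds requires $\Omega(mP^2)$ calls in total, however small $\delta>0$ is. The construction shows where this difference comes from. The pieces $\kappa+\ip sx$ are genuine parts of $f_i$. With exact answers, one persistent worker could uncover the common directions and pass them to everyone. With $\kappa\le\gamma$, the oracle can hide these pieces within its tolerance and show a fresh set in each window.
\end{remark}

\section{Conclusion}\label{sec:con}

We have determined, up to logarithmic terms, the rounds and oracle calls needed to approach the error floor $m\delta$ in the range \eqref{range}, in high dimension and on worst-case networks with $\chi\le m$. A rule with random activation attains these costs, and no randomized algorithm avoids the constraint $NT^2=\Omega(\chi^2P^4)$.

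The lower bound does not cover target errors much larger than the floor, or networks with $m\gg P^2$ agents. It also does not cover oracles that must always give the same answer at the same point. The optimal trade-off in these cases, and the necessity of the logarithmic terms, are left open here.

\end{document}
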